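# Which Functions Are Bilevel Objectives? A Cube-Root Law and the Price of the Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated bilevel method MemFBO replaces the hyper-objective by a Lagrangian surrogate with multiplier $\lambda$. Its analysis assumes Lipschitz Hessians at both levels and nothing of higher order. We ask which functions can arise under this assumption, and answer with constants that do not depend on the dimension. A Lipschitz function with Lipschitz gradient is a hyper-objective exactly when, at every scale $r\le1$, it lies within $O(r^2)$ of a function with $O(1/r)$-Lipschitz Hessian. The surrogates are the members of this class whose own Hessian is $O(\lambda)$-Lipschitz. In high dimension this is a real restriction: hyper-objectives obey an invariance principle, and representing an arbitrary smooth function on $\mathbb R^d$ costs a factor $\Theta(d^{1/3})$. The restriction excludes the classical hard instance of nonconvex optimization. Using a multiscale instance in its place, we prove that finding an $\epsilon$-stationary point of the surrogate takes $\Theta(\min\{\sqrt\lambda\,\epsilon^{-3/2},\epsilon^{-2}\})$ communication rounds, with exact oracles of every order and any number of local steps.

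## 1 Introduction

Federated bilevel optimization (FBO) models hyperparameter tuning, representation learning and data cleaning when the data are spread over $n$ clients. The problem is

$$\min_{x\in\mathbb R^d}\Phi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}G(x,y),\tag{1}$$

where $F=\frac1n\sum_if_i$, $G=\frac1n\sum_ig_i$, and each $g_i$ is strongly convex in $y$. We call $\Phi$ the hyper-objective. To avoid second derivatives, the MemFBO algorithm of Yang, Xiao, Ma, and Ji (2025) works with the surrogate

$$\mathcal L^*_\lambda(x):=\min_y\max_z\big\{F(x,y)+\lambda[G(x,y)-G(x,z)]\big\}.\tag{2}$$

We set $\mathcal L^*_\infty:=\Phi$. Those authors assume Lipschitz Hessians for both $f_i$ and $g_i$, and they drop the third-order condition on $g_i$ used by SimFBO (Yang, Xiao, and Ji 2023). This choice raises a question.

*Which functions occur as $\Phi$ or as $\mathcal L^*_\lambda$, and how hard are they to optimize?*

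Under either neighboring assumption, the first half of the question is trivial. Without the Hessian condition on $F$, every Lipschitz function with Lipschitz gradient occurs. With the third-order condition on $G$, exactly those that also have a Lipschitz Hessian occur. In both cases one simply takes $F=\Phi$. In the setting of MemFBO, $\Phi$ can be rougher than both $F$ and $G$, and all of that roughness must come from the nesting. Our contributions are as follows.

- We characterize the functions $\mathcal L^*_\lambda$ for all sufficiently large $\lambda$, including $\lambda=\infty$, up to dimension-free constants (Theorem 5.6). One scalar lower-level variable, on which $F$ depends linearly, already produces all of them.

- We show that these functions obey an invariance principle that general smooth functions violate. This gives a sharp law: the worst-case cost of representing a smooth function on $\mathbb R^d$ as a hyper-objective is $\Theta(d^{1/3})$ (Theorem 5.8). It also shows that the standard zero-chain fits in this class only up to length $O(\epsilon^{-3/2})$.

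- We determine the round complexity of the Lagrangian problem as a function of the multiplier: it is $\Theta(\min\{\sqrt\lambda\,\epsilon^{-3/2},\epsilon^{-2}\})$ (Theorem 5.12). A large multiplier therefore has a cost even without noise or client drift. For problem (1) itself, Lipschitz Hessians at both levels allow no acceleration.

Throughout, $\epsilon$ bounds the gradient norm. The tolerance in the MemFBO paper corresponds to our $\epsilon^2$.

## 2 Related Work

**Bilevel optimization.** Ghadimi and Wang (2018) proved that $\nabla\Phi$ is Lipschitz. Kwon et al. (2023) bounded the gradient bias of (2) by $O(1/\lambda)$. Chen, Ma, and Zhang (2023) showed that $\nabla\mathcal L^*_\lambda$ is Lipschitz uniformly in $\lambda$ and obtained the rate $\widetilde O(\epsilon^{-2})$. Chen et al. (2025) read (2) as a finite difference of a value function, a view that we use. Second-order methods reach the exponent $3/2$ for single-level problems (Nesterov and Polyak 2006), for nonconvex–strongly-concave minimax problems (Luo, Li, and Chen 2022), and for bilevel problems in which $\nabla^2\Phi$ is Lipschitz (Yang et al. 2026).

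**Federated bilevel optimization.** Algorithms include FedNest (Tarzanagh et al. 2022), SimFBO, MemFBO, and the first-order methods of Y. Zhang et al. (2026) and X. Zhang et al. (2026). These works analyze particular methods. We know of no earlier description of the class of objectives, and no earlier lower bound in terms of $\lambda$.

**Lower bounds.** We use zero-chains and random rotations (Woodworth and Srebro 2016; Carmon et al. 2020; Arjevani et al. 2023), and we alternate links between clients as in Arjevani and Shamir (2015). Following Kwon, Kwon, and Lyu (2024), the papers of Gu, Wu, and Yang (2026), Pan and Yang (2026), and Wu et al. (2026) proved tight stochastic bilevel lower bounds. Their upper-level functions contain a chain with links of length $\Theta(\epsilon)$, so their Hessians are not $O(1)$-Lipschitz and the bounds do not apply to our class. Their cutoff and sine couplings are single-scale predecessors of our lifting (4), and our simulated-run argument has the form used by Wu et al. A recursion over scales also appears in the fixed-dimension lower bounds of arXiv:2612.42959.

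**Smooth approximation.** Our characterization is in the spirit of the extension theorem of Whitney (1934) and the trace description of interpolation spaces (Lions and Peetre 1964). Nemirovskii and Semenov (1973) and Wells (1973) showed that higher-order smooth approximation and extension can fail in Hilbert space. The cube-root law is a sharp finite-dimensional form of this phenomenon, proved by the replacement method of Lindeberg (1922).

## 3 Existing Methods and Challenges

For a function $h$, let $|h|_0=\sup|h|$. For $j\ge1$, let $|h|_j$ be the Lipschitz constant of $\nabla^{j-1}h$ in operator norm, with value $\infty$ if there is none.

### 3.1 Smoothness Challenges

Suppose that we want to realize a function $\Psi$ with $|\Psi|_2\le1$ and $|\Psi|_3$ large or infinite. We cannot take $F=\Psi$. Nor can we take $F=y$ and $G=\frac12(y-\Psi(x))^2$, because $\nabla^2G$ then contains $(y-\Psi)\nabla^2\Psi$.

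Existing couplings place in $G$ one piece of $\Psi$ that has height $r^2$ and varies at scale $r$, and they leave the rest in $F$. For small $r$, this moves only a small part of $\Psi$ to the lower level. We need to move all of its rough part.

### 3.2 Our Solution: Approximation at Every Scale

Consider the value function $\ell(x,\nu)=\min_y\{G(x,y)+\nu F(x,y)\}$ for small $|\nu|$. It has a Lipschitz Hessian, and

$$\Phi=\partial_\nu\ell(\cdot,0),\qquad \mathcal L^*_\lambda=\lambda\big[\ell(\cdot,1/\lambda)-\ell(\cdot,0)\big].\tag{3}$$

A central difference of $\ell$ with step $r$ is within $O(r^2)$ of $\Phi$, and its Hessian is $O(1/r)$-Lipschitz. This suggests the quantities

$$[\Psi]:=\sup_{0<r\le1}\ \inf_V\ \max\big\{r^{-2}|\Psi-V|_0,\ r|V|_3\big\},\qquad
\|\Psi\|_\lambda:=|\Psi|_1+|\Psi|_2+[\Psi]+\frac{|\Psi|_3}{\lambda},$$

where the last term is omitted for $\lambda=\infty$. We show that a bound on $\|\Psi\|_\lambda$ is the only constraint. The idea is to let $G$ see $\Psi$ only at resolution $r$ when $y$ is at distance $r$ from $y^*(x)$.

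## 4 The Multiscale Construction

**Lifting to the lower level.** Put $r_k=2^{-k/2}$ and $r_\infty=0$. Fix a smooth $\chi$ with $\chi(t)=t$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. Given functions $B_0,\dots,B_m$ on $\mathbb R^d$, where $m\le\infty$, define for scalar $y$

$$S_k=\sum_{l\le k}B_l,\qquad G(x,y)=\frac{y^2}2-\sum_{k=0}^m r_k\,\chi\Big(\frac{y-S_k(x)}{r_k}\Big)B_k(x).\tag{4}$$

This is all that the characterization needs. The rest of the section builds the hard instance.

**Scales and gates.** Fix integers $K\ge m\ge0$ and set

$$s_k=\begin{cases}r_k,&k\le m,\\ r_m2^{-(k-m)/3},&m<k\le K,\end{cases}\qquad \eta=\frac{2^{-K}}{s_K}=r_m2^{-2(K-m)/3}.$$

Then $\eta\le s_k\le1$ and $\eta s_k\le2^{-k}$. Fix smooth functions on $\mathbb R$ as follows.

- The gate $\alpha$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- The gate $\beta(t)=1-\alpha(t-2)$ equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$.
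- The functions $\phi,\psi$ are nonincreasing with values in $[0,5]$. We require $\phi'=-1$ on $[-1,1]$, $\psi'=-1$ on $[1,4]$, $\operatorname{supp}\phi'\subset[-2,2]$, and $\operatorname{supp}\psi'\subset[\frac12,5]$.

**The tree.** Take the complete binary tree of depth $K$. Number its $N=2^{K+1}-1$ nodes in post-order (left subtree, right subtree, node), so that the root is $N$. A node $v$ of depth $k(v)$ carries a coordinate $u_v$, and we write $t_v=u_v/s_{k(v)}$. Its *link* and its *switch* are

$$P_v=\eta s_{k(v)}\phi(t_v),\qquad
\mathrm{Sw}_v(A,B;D)=\alpha(t_v)A+\beta(t_v)B+(1-\beta(t_v))D+\eta s_{k(v)}\psi(t_v).$$

Let $D_K=5\eta s_K$ and $D_k=2D_{k+1}+15\eta s_k$. For a leaf, put $H_v=P_v$. For a node of depth $k<K$ with children $L,R$, put

$$H_v=\mathrm{Sw}_L\Big(H_L,\ \mathrm{Sw}_R\big(H_R,P_v;5\eta s_k\big);\ D_{k+1}+10\eta s_k\Big).\tag{5}$$

Let $H=H_N$. Informally, descent on $H_v$ finishes the left subtree, switches to the right subtree, finishes it, and only then reveals $u_v$.

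To separate the scales, define the weights

$$w_N=1,\qquad w_L=w_v\alpha(t_L),\qquad w_R=w_v\beta(t_L)\alpha(t_R).$$

Let $h_v$ be (5) with $H_L$ and $H_R$ replaced by $0$, and let $h_v=P_v$ at leaves. Unrolling the recursion gives

$$H=\sum_{k=0}^KH^{(k)},\qquad H^{(k)}=\sum_{k(v)=k}w_vh_v.$$

**Rotation and confinement.** Split $\mathbb R^d$ into $K+1$ blocks of dimension $d_0$. Choose orthonormal vectors $e_v$, with $e_v$ in block $k(v)$, and substitute $u_v=\langle e_v,x\rangle$. Let $M$ multiply block $k$ by $\sqrt{\eta/s_k}$, so that $\eta I\preceq M^2\preceq I$. Define

$$Q(x)=\|Mx\|^2,\qquad \zeta=\alpha(Q-2),\qquad \Psi_0=\zeta\,(H-D_0)+\tfrac18\sqrt{1+Q}.$$

**Distribution over clients.** For a small constant $c_0$, let $G$ be given by (4) with

$$B_k=2c_0\zeta H^{(k)}\quad(k<m),\qquad B_m=2c_0\zeta\sum_{k=m}^KH^{(k)}.\tag{6}$$

To *delete* link $v$ means to replace $P_v$ by $0$. Let $G^{\rm odd}$, $G^{\rm even}$ and $G^\emptyset$ be built in the same way while keeping only the odd links, only the even links, and no links. Give $n_{\rm odd}=\lceil n/2\rceil$ clients odd parity and the other $n_{\rm even}$ clients even parity. A client $i$ of parity $a$ holds

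$$f_i=c_0\Big(\tfrac18\sqrt{1+Q}-D_0\zeta\Big)+\frac y2,\qquad g_i=G^\emptyset+\frac n{n_a}\big(G^a-G^\emptyset\big).\tag{7}$$

## 5 Representation and Complexity Analysis

### 5.1 Assumptions and Definitions

**Definition 5.1.** A point $x$ is $\epsilon$-stationary for $\Psi$ if $\|\nabla\Psi(x)\|\le\epsilon$.

**Assumption 5.2.** Each $g_i$ is $\mu$-strongly convex in $y$, with $\sup\|\nabla_xg_i\|,|g_i|_2,|g_i|_3\le L_g$. Each $f_i$ satisfies $|f_i|_1,|f_i|_2,|f_i|_3\le L_f$.

These are Assumptions 5.3 and 5.4 of the MemFBO paper. We fix $0<\mu<1<L_g$ and call an instance *admissible* if Assumption 5.2 holds with $L_f=1$. The positive constants $c,C$ may change from line to line and depend only on $\mu$ and $L_g$. We always take $\lambda\in[\lambda_0,\infty]$, where $\lambda_0=4/\mu$.

**Definition 5.3.** In each round of a *protocol*, every client makes up to $\tau$ adaptive queries to its own pair $(f_i,g_i)$. A query returns the values and all existing derivatives at a point. At the end of the round, all information is shared. Computation, randomness and message lengths are unrestricted.

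Consider admissible instances with $\mathcal L^*_\lambda(0)-\inf\mathcal L^*_\lambda\le1$ and $\|y^*(0)\|\le1$. Let $T(\lambda,\epsilon)$ be the least number of rounds that suffices, in all dimensions and on all such instances, to output an $\epsilon$-stationary point of $\mathcal L^*_\lambda$ with probability at least $1/2$.

### 5.2 Representation

We start with the necessary condition. The proofs for this subsection are in Appendices A and B.

**Proposition 5.4.** *Every admissible instance satisfies $\|\mathcal L^*_\lambda\|_\lambda\le C$ and $|\mathcal L^*_\lambda-\Phi|_1\le C/\lambda$.*

The next result shows that the lifting loses nothing in the number of scales.

**Proposition 5.5.** *Suppose that $\theta\le c$ and that, for all $k$ and $0\le j\le3$,*

$$|B_k|_j\le\theta r_k^{2-j},\qquad |S_k|_2\le\theta.\tag{8}$$

*Then (4) satisfies $|G-y^2/2|_j\le C\theta$ for $j=1,2,3$. If moreover $F=F_0(x)+y/2$ and $1/\lambda\le r_m$, then*

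$$\Phi=F_0+\frac{S_m}2,\qquad \mathcal L^*_\lambda=\Phi-\frac1{8\lambda}.$$

The two propositions lead to the characterization.

**Theorem 5.6.** *For every $d$ and every $\lambda\in[\lambda_0,\infty]$,*

$$\{\Psi:\|\Psi\|_\lambda\le c\}\ \subset\ \{\mathcal L^*_\lambda\text{ of admissible instances}\}\ \subset\ \{\Psi:\|\Psi\|_\lambda\le C\}.$$

*In the first inclusion one can take $q=1$ and $F=F_0(x)+y/2$.*

Since $\Phi$ is linear in $F$, the case $\lambda=\infty$ says that the least $L_f$ with which $\Psi$ is a hyper-objective is $\Theta(|\Psi|_1+|\Psi|_2+[\Psi])$. Up to constants, a large lower-level model therefore adds no expressive power. We next show what the term $[\Psi]$ rules out.

**Proposition 5.7 (Invariance principle).** *Let $X$ and $Y$ each have independent coordinates, with $\mathbb EX_j=\mathbb EY_j$ and $\mathbb EX_j^2=\mathbb EY_j^2$ for all $j$. If $\gamma:=\sum_j(\mathbb E|X_j|^3+\mathbb E|Y_j|^3)\le1$, then*

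$$|\mathbb E\Psi(X)-\mathbb E\Psi(Y)|\le3[\Psi]\,\gamma^{2/3}.$$

**Theorem 5.8 (Cube-root law).**

*(a) Every $\Psi:\mathbb R^d\to\mathbb R$ with $|\Psi|_1,|\Psi|_2\le1$ is the hyper-objective of an instance satisfying Assumption 5.2 with $L_f=Cd^{1/3}$.*

*(b) The function $\Psi(x)=\frac1d\sum_j\sin(\sqrt d\,x_j)$ has $|\Psi|_1,|\Psi|_2\le1$. Every instance satisfying Assumption 5.2 whose hyper-objective is within $0.01$ of $\Psi$ on the unit ball has $L_f\ge cd^{1/3}$, whatever $q$ is.*

The same obstruction applies to the chain of Carmon et al. (2020),

$$Z_N(u)=\sum_{j=1}^N\big[a(-u_{j-1})b(-u_j)-a(u_{j-1})b(u_j)\big],\qquad u_0=1.$$

We need only that $a$ vanishes on $(-\infty,\frac12]$, that $a(1)=1$, and that $b$ is positive and strictly increasing. Lower bounds at accuracy $\epsilon$ use the rescaling $\epsilon sZ_N(x/s)$ for some $s>0$.

**Corollary 5.9.** *Let $\epsilon\le1$. If $\epsilon sZ_N(x/s)$ has initial gap at most $1$ and equals $\mathcal L^*_\lambda$ for an admissible instance, then $N\le C\epsilon^{-3/2}$.*

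This length matches the rate of cubic Newton, so one might expect that rate to be attainable for (1). The next subsection shows that it is not.

### 5.3 Communication Complexity

We need two facts about the tree. The proofs for this subsection are in Appendices C and D.

**Proposition 5.10.** *The following hold with any set of links deleted.*

*(a) $|H^{(k)}|_j\le C2^{-k}s_k^{-j}$ for $0\le j\le3$. For $j\in\{2,3\}$ and any set $I$ of depths,*

$$\Big|\sum_{k\in I}H^{(k)}\Big|_j\le C\max_{k\in I}2^{-k}s_k^{-j}.$$

*(b) At every point, at most one link has a nonzero coefficient in $H$.*

*(c) Suppose that link $J+1$ is deleted. On the open set $\{t_v<\frac12\text{ for all }v>J\}$, each $H^{(k)}$ is unchanged when all $u_v$ with $v>J$ are replaced by $0$.*

Having a maximum in (a), in place of a sum, is what avoids a logarithmic loss.

**Proposition 5.11.** *Let $\eta\le1/250$. If $\|\nabla\Psi_0(x)\|<\eta/16$, then $Q(x)<3$ and $t_N>1$.*

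So a stationary point requires the last hidden direction, while a round reveals at most one direction.

**Theorem 5.12.** *For all $n\ge2$, $\tau\ge1$, $\lambda\in[\lambda_0,\infty]$ and $0<\epsilon\le c$,*

$$c\,\min\{\sqrt\lambda\,\epsilon^{-3/2},\ \epsilon^{-2}\}\ \le\ T(\lambda,\epsilon)\ \le\ C\,\min\{\sqrt\lambda\,\epsilon^{-3/2},\ \epsilon^{-2}\}.$$

*The lower bound holds with $q=1$, a known upper-level function that is linear in $y$, and $d=O(\epsilon^{-3}\log(1/\epsilon)\log(n\tau/\epsilon))$. The upper bound uses only gradients and Hessians.*

**Corollary 5.13.** *Under Assumption 5.2, finding an $\epsilon$-stationary point of $\Phi$ takes $\Theta(\epsilon^{-2})$ rounds.*

We make three remarks. First, the surrogate in the hard instance differs from $\Phi$ by a constant, so the factor $\sqrt\lambda$ has nothing to do with bias. Second, the lower bound also covers partial participation and stochastic oracles, since full participation with exact answers is a special case. The instance has $|\partial_yg_i-\partial_yG|\le C$, so it satisfies the heterogeneity assumption of MemFBO as well. Third, single-level and minimax problems with the same smoothness admit the exponent $3/2$. Corollary 5.13 thus separates bilevel from minimax optimization at a fixed condition number and without noise.

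## 6 Conclusion

We characterized the hyper-objectives and Lagrangian surrogates that arise when both levels have Lipschitz Hessians. The characterization gives a sharp $d^{1/3}$ cost of representation and leads to the optimal round complexity for every multiplier above a constant. We did not track the dependence on the condition number. For $\lambda\ll1/\epsilon$ our upper bound communicates Hessians, and we leave open the best rate with gradient-sized messages.

## Appendix A: The Characterization

### Proof of Proposition 5.4

Write $w=(x,\nu)$ and $\Gamma(w,y)=G+\nu F$ on the strip $|\nu|<\mu/2$. There $\Gamma$ is $\mu/2$-strongly convex in $y$. Its Hessian has blocks $\nabla^2G+\nu\nabla^2F$, $\nabla F$ and $0$, so it is bounded and Lipschitz. By the implicit function theorem, the minimizer $y(w)$ is $C$-Lipschitz and

$$\nabla\ell=\Gamma_w,\qquad \nabla^2\ell=\Gamma_{ww}-\Gamma_{wy}\Gamma_{yy}^{-1}\Gamma_{yw},\tag{9}$$

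with the right-hand sides evaluated at $(w,y(w))$. Hence (3) holds and $|\ell|_2,|\ell|_3\le C$. In particular, $\partial_\nu\ell$ has a bounded Lipschitz gradient.

For an interval $I=[\nu_1,\nu_2]\subset(-\mu/2,\mu/2)$ with midpoint $\bar\nu$, let

$$A_I=\frac1{|I|}\int_I\partial_\nu\ell(\cdot,\nu)\,d\nu=\frac{\ell(\cdot,\nu_2)-\ell(\cdot,\nu_1)}{|I|}.$$

The first expression gives $|A_I|_1,|A_I|_2\le C$. It also gives $|A_I-\partial_\nu\ell(\cdot,\bar\nu)|_0\le C|I|^2$, because the linear Taylor term averages to zero. The second expression gives $|A_I|_3\le C/|I|$.

We have $\mathcal L^*_\lambda=A_{[0,1/\lambda]}$, read as $\partial_\nu\ell(\cdot,0)$ when $\lambda=\infty$. Since $\nabla_x\partial_\nu\ell$ is Lipschitz in $\nu$, we get $|\mathcal L^*_\lambda-\Phi|_1\le C/\lambda$.

It remains to bound $[\mathcal L^*_\lambda]$. Fix $r\le1$. If $r\le\lambda_0/\lambda$, take $V=\mathcal L^*_\lambda$, for which $r|V|_3\le C$. Otherwise take $V=A_I$, where $I$ has length $r/\lambda_0$ and midpoint $1/(2\lambda)$. Then $|V|_3\le C/r$ and $|\mathcal L^*_\lambda-V|_0\le C(\lambda^{-2}+|I|^2)\le Cr^2$. ∎

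### Proof of Proposition 5.5

Let $\theta\le1/2$, and first let $m$ be finite. Third derivatives are taken almost everywhere, which suffices because all Hessians involved are locally Lipschitz.

Put $z_k=y-S_k(x)$ and $z=z_m$. By (8) and geometric summation,

$$|z_k-z|\le\theta r_k^2,\qquad \|\nabla z_k\|\le3,\qquad\|\nabla^2z_k\|\le\theta,\qquad\|\nabla^3z_k\|\le4\theta/r_k.$$

The chain rule gives $|r_k\chi(z_k/r_k)|_j\le Cr_k^{1-j}$ for $j\le3$. Therefore the summand $W_k=r_k\chi(z_k/r_k)B_k$ satisfies

$$|W_k|_j\le C\theta r_k^{3-j},\qquad 0\le j\le3.\tag{10}$$

Summing over $k$ proves the claim for $j=1,2$. For $j=3$, fix a point and divide the scales into three groups.

- If $r_k<|z|/3$, then $|z_k|>2r_k$, so $W_k$ vanishes near the point.
- At most six scales satisfy $|z|/3\le r_k\le2|z|$. By (10), they contribute at most $C\theta$.
- The scales with $r_k>2|z|$, if any, form a segment $0\le k\le l$. For these $|z_k|<r_k$, so $W_k=z_kB_k$ near the point.

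For the last group, let primes denote derivatives along a unit vector. Then

$$W_k'''=z_kB_k'''+3z_k'B_k''+3z_k''B_k'+z_k'''B_k.$$

The first terms sum to at most $\theta\sum_{k\le l}(|z|/r_k+\theta r_k)\le C\theta$, because $|z|<r_l/2$. The third and fourth terms are at most $C\theta r_k$. Since $|z_k'-z_l'|\le4\theta r_k$, the second terms sum to $3z_l'S_l''+O(\theta)$, which is $O(\theta)$ by (8). This proves the claim for $j=3$.

For $m=\infty$, (10) shows that the series converges uniformly together with its first two derivatives. The Lipschitz bound on the Hessian passes to the limit.

For small $\theta$, $G$ is strongly convex in $y$. If $|y-S_m(x)|\le r_m/2$, then $|z_k|\le r_k$ for all $k$, so $\partial_yG=y-S_m(x)$. Hence $y^*=S_m$. For finite $\lambda$ with $1/\lambda\le r_m$, the function $y/2+\lambda G$ is minimized at $S_m-1/(2\lambda)$, which lies in this window. Substituting into (2) gives $\mathcal L^*_\lambda=\Phi-1/(8\lambda)$. ∎

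### Proof of Theorem 5.6

The second inclusion is Proposition 5.4. For the first, let $\|\Psi\|_\lambda<\delta$ for a small constant $\delta$. Let $m$ be the largest index with $r_m\ge1/\lambda$, so that $m=\infty$ if $\lambda=\infty$. Choose functions $V_k$ with

$$|\Psi-V_k|_0\le2\delta r_k^2,\qquad |V_k|_3\le2\delta/r_k.$$

If $m$ is finite, take $V_m=\Psi$. This is allowed because $\lambda<2/r_m$.

For a unit vector $\xi$, the second difference $V_k(x+r_k\xi)-2V_k(x)+V_k(x-r_k\xi)$ is within $r_k^3|V_k|_3/3$ of $r_k^2\nabla^2V_k(x)[\xi,\xi]$. It is also within $8\delta r_k^2$ of the same difference of $\Psi$, whose absolute value is at most $\delta r_k^2$. Hence $|V_k|_2\le10\delta$. The elementary inequality $|h|_1\le|h|_0/r+r|h|_2/2$ then gives $|\Psi-V_k|_1\le8\delta r_k$.

Set $B_0=0$ and $B_k=2(V_k-V_{k-1})$. Then $S_k=2(V_k-V_0)$, $S_m=2(\Psi-V_0)$, and (8) holds with $\theta=C\delta$. Give every client the function (4) and $F=V_0(x)+y/2+1/(8\lambda)$. By Proposition 5.5, this instance is admissible for small $\delta$, and $\mathcal L^*_\lambda=\Psi$. ∎

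## Appendix B: The Cube-Root Law

### Proof of Proposition 5.7

Take $X$ and $Y$ independent, and let $|V|_3<\infty$. Replace the coordinates of $X$ by those of $Y$ one at a time, expanding $V$ to second order around $0$ in the coordinate being replaced. The terms of order at most two have equal expectations, so $|\mathbb EV(X)-\mathbb EV(Y)|\le\gamma|V|_3/6$. Consequently, for every $r\le1$,

$$|\mathbb E\Psi(X)-\mathbb E\Psi(Y)|\le[\Psi]\Big(2r^2+\frac\gamma{6r}\Big).$$

Take $r=\gamma^{1/3}$. ∎

In the next two proofs, $\bar X$ has independent coordinates uniform on $\{\pm\frac12\}$. The vector $\bar Y$ has independent coordinates equal to $1$ with probability $\frac15$ and to $-\frac14$ otherwise. Both laws have mean $0$ and variance $\frac14$, and their absolute third moments sum to less than $1$.

### Proof of Theorem 5.8

(a) Let $V(x)=\mathbb E\Psi(x+tZ)$, with $Z$ standard Gaussian. Then $|\Psi-V|_0\le t^2d/2$. Gaussian integration by parts gives

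$$\nabla^3V(x)[\xi,\cdot,\cdot]=t^{-1}\,\mathbb E\big[\langle Z,\xi\rangle\nabla^2\Psi(x+tZ)\big],$$

so $|V|_3\le1/t$. The choice $t=rd^{-1/3}$ shows that $[\Psi]\le d^{1/3}$. Apply Theorem 5.6 with $\lambda=\infty$ to $c\Psi/(3d^{1/3})$, and rescale $F$.

(b) The bounds on $|\Psi|_1$ and $|\Psi|_2$ are immediate. The vectors $X=\bar X/\sqrt d$ and $Y=\bar Y/\sqrt d$ lie in the unit ball and have $\gamma\le d^{-1/2}$. Moreover,

$$\mathbb E\Psi(X)-\mathbb E\Psi(Y)=\tfrac45\sin\tfrac14-\tfrac15\sin1>0.029.$$

If $\Phi$ is within $0.01$ of $\Psi$ on the ball, Propositions 5.4 and 5.7 give $0.009\le3[\Phi]d^{-1/3}\le CL_fd^{-1/3}$. ∎

### Proof of Corollary 5.9

We may assume that $N$ exceeds a large constant. Since $Z_N(0)-Z_N(\mathbf 1)=Nb(1)-b(0)\ge cN$, the gap condition gives $s\le C/(\epsilon N)$. If $Ns^3>1$, this already yields $N^{2/3}\le C/\epsilon$.

Otherwise, apply Proposition 5.7 to $s\bar X$ and $s\bar Y$, for which $\gamma\le Ns^3\le1$. We have $\mathbb EZ_N(\bar X)\ge-b(\frac12)$ and $\mathbb EZ_N(\bar Y)\le-\frac{N-1}5b(-\frac14)$. Together with Proposition 5.4, this gives $c\epsilon sN\le CN^{2/3}s^2$. Therefore $c\epsilon N^{1/3}\le s\le C/(\epsilon N)$, and so $N^{4/3}\le C\epsilon^{-2}$. ∎

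## Appendix C: Properties of the Tree

If $0\le A\le D'$ and $0\le B\le D$, then $0\le\mathrm{Sw}_v(A,B;D)\le D'+D+5\eta s_{k(v)}$. By induction, $0\le H_v\le D_{k(v)}$, and every switch in (5) has $A\ge0$ and $0\le B\le D$.

The sequence $2^k\eta s_k$ grows by a factor of at least $\sqrt2$ per step and ends at $1$. Hence

$$D_k\le15\cdot2^{-k}\sum_{l=k}^K2^l\eta s_l\le52\cdot2^{-k}.\tag{11}$$

The coefficient of $P_v$ in $H$ is $\pi_v=w_v$ if $v$ is a leaf, and $\pi_v=w_v\beta(t_L)\beta(t_R)$ otherwise.

### Proof of Proposition 5.10

(a) Consider two nodes, neither of which is an ancestor of the other. Let $L$ be the left child of their last common ancestor. One weight contains the factor $\alpha(t_L)$ and the other contains $\beta(t_L)$, so their closed supports are disjoint. Thus, near any point, $H^{(k)}$ consists of at most one term $w_vh_v$.

This term involves at most two variables at each depth $l\le k+1$, and none deeper. The weight $w_v$ is a product of gates in distinct variables, each with values in $[0,1]$. By (11), $h_v$ is a combination of boundedly many fixed smooth functions with coefficients $O(2^{-k})$. So every partial derivative of $w_vh_v$ of order at most three in the $t$ variables is bounded by $C2^{-k}$.

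Let $\xi$ be a unit vector, and let $\xi_l$ be the norm of its depth-$l$ coordinates. For $j\le3$,

$$\big|\nabla^jH^{(k)}[\xi,\dots,\xi]\big|\le C2^{-k}s_k^{-j}\omega_k^j,\qquad \omega_k=\sum_{l\le\min\{k+1,K\}}\frac{s_k}{s_l}\,\xi_l.$$

We have $s_k/s_l\le2^{-(k-l)/3}$ for $l\le k$, and $s_k/s_{k+1}\le\sqrt2$. Young's convolution inequality gives $\sum_k\omega_k^2\le C$, and hence also $\sum_k\omega_k^3\le C$. Both claims follow by polarization.

(b) For nodes neither of which is an ancestor of the other, use the disjoint supports from (a). If $v'$ is a strict descendant of $v$, then $\pi_{v'}$ contains $\alpha(t_L)$ or $\alpha(t_R)$, where $L,R$ are the children of $v$. Since $\pi_v$ contains $\beta(t_L)\beta(t_R)$, we get $\pi_v\pi_{v'}=0$.

(c) For $v\ge2$, the coefficient $\pi_v$ contains the factor $\beta(t_{v-1})$. Indeed, if $v$ is not a leaf, then $v-1$ is its right child. If $v$ is a leaf, take the lowest right child on the path from the root to $v$. Then $v-1$ is the left sibling of that node, and $w_v$ contains $\beta(t_{v-1})$.

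So on the given set, all links $v\ge J+2$ have coefficient zero, and link $J+1$ is deleted. Outside the links, the variables enter only through $\alpha,\beta,\psi$, which are constant on $(-\infty,\frac12]$. ∎

### Proof of Proposition 5.11

Write $\partial_v=\partial/\partial u_v$. Since $\alpha'\le0$ and $H\le D_0$,

$$\nabla\Psi_0=\zeta\sum_v(\partial_vH)\,e_v+\vartheta M^2x,\qquad
\vartheta=\frac1{8\sqrt{1+Q}}+2\alpha'(Q-2)(H-D_0)\ge\frac1{8\sqrt{1+Q}}.$$

*Step 1: $Q<3$.* Let $\mathcal A=\{v:\partial_vH\ne0\}$. Each $v\in\mathcal A$ has $|t_v|\le5$. It is also either the root or a child of a node whose weight has the current point in its support. So $\mathcal A$ has at most two nodes at each depth.

Write $x=x'+x''$, where $x'$ is the projection onto $\operatorname{span}\{e_v:v\in\mathcal A\}$. The $e_v$ are eigenvectors of $M$, so $Q(x)=Q(x')+Q(x'')$. Moreover,

$$Q(x')=\sum_{v\in\mathcal A}\eta s_{k(v)}t_v^2\le50\eta\sum_ks_k\le250\eta\le1.$$

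If $Q(x)\ge3$, then $Q(x'')\ge(1+Q(x))/2$. This gives

$$\|\nabla\Psi_0\|\ge\vartheta\|M^2x''\|\ge\vartheta\sqrt{\eta\,Q(x'')}\ge\sqrt\eta/12,$$

which contradicts the hypothesis.

*Step 2: monotonicity.* A non-root variable $u_v$ occurs only inside its own switch $\mathrm{Sw}_v(H_v,B;D)$. That switch enters $H$ with a coefficient $\rho_v\ge0$ that does not depend on $u_v$. For the children $L,R$ of a node $p$, these coefficients are $\rho_L=w_p$ and $\rho_R=w_p\beta(t_L)$. The function $B$ does not depend on $u_v$, and $\alpha'H_v+\beta'(B-D)\le0$. Hence

$$\partial_vH\le\eta\big[\pi_v\phi'(t_v)+\rho_v\psi'(t_v)\big]\le0.\tag{12}$$

This also holds at the root, with $\rho_N=0$.

By Step 1, $\langle\nabla\Psi_0,e_v\rangle=\partial_vH+\vartheta\eta t_v$ with $\frac1{16}<\vartheta\le\frac18$. The hypothesis therefore forces $t_v>-1$. It also rules out $\partial_vH\le-\eta$ whenever $t_v\le4$. With (12), we obtain

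$$\pi_v=1\ \Rightarrow\ t_v>1,\qquad\qquad \rho_v=1\ \Rightarrow\ t_v\notin[1,4].\tag{13}$$

*Step 3: induction from the leaves.* We show that $w_v=1$ implies $t_v>1$. For a leaf, this is (13). Now let $v$ have children $L,R$ and $w_v=1$.

If $t_L\le1$, then $w_L=1$, and the induction hypothesis gives the contradiction $t_L>1$. So $t_L>1$. Since $\rho_L=1$, (13) gives $t_L>4$. Then $\beta(t_L)=1$, and the same argument gives $t_R>4$. Hence $\pi_v=1$ and $t_v>1$.

Since $w_N=1$, we conclude that $t_N>1$. ∎

## Appendix D: Proof of Theorem 5.12

### Lower bound

*Admissibility.* Since $\|M\|\le1$, the functions $\zeta$ and $\sqrt{1+Q}$ have derivatives of orders one to three bounded by absolute constants.

For $k\le m$ we have $2^{-k}s_k^{-j}=r_k^{2-j}$. For $k\ge m$, this quantity decreases geometrically in $k$ when $j\le2$, and it equals $1/r_m$ when $j=3$. Proposition 5.10(a) and the product rule now show that (6) satisfies (8) with $\theta=Cc_0$, whichever links are deleted. Since $n/n_a\le3$, Proposition 5.5 shows that (7) is admissible once $c_0$ is a small enough constant.

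The value (4) depends on $x$ only through the numbers $B_k(x)$. By Proposition 5.10(b), at each $x$ one of $G^{\rm odd},G^{\rm even}$ equals $G$ and the other equals $G^\emptyset$. Hence

$$\frac1n\sum_ig_i=G^{\rm odd}+G^{\rm even}-G^\emptyset=G.$$

*Parameters.* Put $\bar\epsilon=32\epsilon/c_0$. Let $m$ be the largest integer with $r_m\ge\max\{1/\lambda,\bar\epsilon\}$, and let $K\ge m$ be the largest integer for which $\eta\ge\bar\epsilon$. Then $\eta<2\bar\epsilon\le1/250$ for small $\epsilon$, and

$$N\ge2^K=r_m^{-1/2}\eta^{-3/2}\ge c\min\{\sqrt\lambda\,\epsilon^{-3/2},\epsilon^{-2}\}.$$

By Proposition 5.5, $\mathcal L^*_\lambda=c_0\Psi_0-1/(8\lambda)$. Its initial gap is at most $c_0D_0\le1$, and $|y^*(0)|\le2\theta\le1$. By Proposition 5.11, each of its $\epsilon$-stationary points has $Q<3$ and $t_N>1$.

*One direction per round.* Take $d_0=N+\lceil32\eta^{-3}\log(10n\tau N^2)\rceil$, which gives the stated dimension. In each block, independently, draw the vectors $e_v$ as a uniformly random orthonormal frame.

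Fix a protocol with at most $N-1$ rounds and consider the following simulated run. For a client in round $j$, let $J$ be the member of $\{j-1,j\}$ that has the client's parity. Answer its queries using $g_i$ with every $u_v$, $v>J$, replaced by $0$. The functions $f_i$ do not depend on the frame.

By induction, the queries of this client in round $j$ are determined by the random seed and $e_1,\dots,e_J$. The same holds for the output, with $J=N-1$.

Given these data, each $e_v$ with $v>J$ is uniform on the unit sphere of a subspace of dimension at least $d_0-N$. A uniform unit vector $e$ in dimension $d'$ satisfies $\Pr(\langle e,x\rangle\ge a\|x\|)\le\exp(-d'a^2/2)$ for $x\ne0$ (Ball 1997). A point with $Q(x)\le4$ has $\|x\|\le2/\sqrt\eta$, and $t_v\ge\frac12$ requires $u_v\ge\eta/2$. For each query or output $x$ and each $v>J$, it follows that

$$\Pr\big(Q(x)\le4\text{ and }t_v\ge\tfrac12\big)\le\exp\big(-(d_0-N)\eta^3/32\big)\le\frac1{10n\tau N^2}.$$

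There are at most $n\tau N^2$ such pairs. With probability at least $0.9$, none of these events occurs.

In that case every simulated answer is correct. If $Q(x)>4$, then $\zeta$ vanishes near $x$, and $g_i$ does not depend on the frame there. Otherwise Proposition 5.10(c) applies, because link $J+1$ is deleted in both $G^a$ and $G^\emptyset$.

The real run therefore coincides with the simulated run. Its output has $Q>4$ or $t_N<\frac12$, so it is not $\epsilon$-stationary. By averaging, some fixed frame makes the protocol fail with probability at least $0.9$. Thus $T(\lambda,\epsilon)\ge N$.

### Upper bound

We use a standard trust-region argument. Let $\lambda'=C_1/\epsilon$ for a large constant $C_1$. If $\lambda>\lambda'$, Proposition 5.4 gives $|\mathcal L^*_\lambda-\mathcal L^*_{\lambda'}|_1\le\epsilon/2$, and we solve the problem with parameters $(\lambda',\epsilon/2)$. It therefore suffices to achieve $O(\sqrt\lambda\,\epsilon^{-3/2})$ rounds when $\lambda\le C/\epsilon$.

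Put $\delta=c_1\sqrt{\epsilon/\lambda}$ for a small constant $c_1$. At the current point $x$, the server keeps approximations of the minimizers $y(x,0)$ and $y(x,1/\lambda)$ from Appendix A, each with error at most $\delta^2$. At $x=0$, gradient descent provides them in $O(\log(1/\epsilon))$ rounds.

After a move of length at most $\delta$, the errors are at most $C\delta$. A Newton step on $\Gamma(w,\cdot)$ turns an error $e$ into at most $Ce^2$. Two steps therefore give error $C\delta^4\le\delta^2$, at a cost of $O(1)$ rounds.

The right-hand sides of (9) are Lipschitz in $y$. Evaluating them at the two approximations and using (3) gives $\nabla\mathcal L^*_\lambda(x)$ and $\nabla^2\mathcal L^*_\lambda(x)$ up to error $C\lambda\delta^2$. Let $U$ be the resulting quadratic model, with $U(0)=0$. Since $|\mathcal L^*_\lambda|_3\le C\lambda$,

$$\|\nabla U(h)-\nabla\mathcal L^*_\lambda(x+h)\|\le C\lambda\delta^2\le\epsilon/8\qquad\text{for }\|h\|\le\delta.$$

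Let $h$ minimize $U(h)+\frac\epsilon{4\delta}\|h\|^2$ over this ball.

- If $\|h\|<\delta$, then $\|\nabla U(h)\|\le\epsilon/2$. The point $x+h$ is $\epsilon$-stationary, and the server outputs it.
- If $\|h\|=\delta$, then $U(h)\le-\epsilon\delta/4$. Hence $\mathcal L^*_\lambda(x+h)\le\mathcal L^*_\lambda(x)-\epsilon\delta/8$, and the server moves to $x+h$.

The second case occurs at most $8/(\epsilon\delta)=O(\sqrt\lambda\,\epsilon^{-3/2})$ times, and each iteration takes $O(1)$ rounds. This proves the theorem. Corollary 5.13 is the case $\lambda=\infty$. ∎
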